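# How many patterns does a kernelized shapelet need? A threshold for boosting local features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ensembles of the kernelized shapelets of Suehiro et al. (2017). Such a shapelet combines $k$ patterns, and $k=1$ corresponds to a classical shapelet. We ask how large $k$ must be for every two classes at distance $\delta$ to be separable with margin polynomial in $\delta$. For Gaussian kernels, series of length $L$ with separated entries, and patterns of length $\ell$, the threshold lies between $\lceil L/(\ell+1)\rceil$ and $\lceil (L-1)/(\ell-1)\rceil$. For free sequences of $Q\le\ell$ patterns it is exactly $Q$. Below the lower bound, the margin is smaller than every power of $\delta$, however many shapelets are used. This follows from a general theorem on weak learners that are definable in an o-minimal structure and have fewer parameters than the input has coordinates. We also construct a noise-free problem whose label is independent of every classical shapelet feature, and we show that $O(L/\ell)$ patterns per shapelet give universal approximation at any fixed bandwidth.

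## 1 Introduction

A shapelet is a short sequence $z\in\mathbb R^\ell$. It turns a time series $x\in\mathbb R^L$ into a local feature, the distance from $z$ to the closest window $x^{(j)}$ of the series. Suehiro et al. (2017) replace $z$ by an element of a reproducing kernel Hilbert space and boost the features
$$
h_u(x)=\max_j u(x^{(j)}),\qquad u=\sum_{a=1}^k\alpha_aK(z_a,\cdot).
$$
Their representer theorem allows $k$ to be as large as the number of windows in the sample. They observe that a single nonzero coefficient gives back classical shapelets, and their experiments use a few nonzero coefficients per shapelet.

An ensemble may already contain any number of shapelets, so one may wonder whether $k$ matters. Without the maximum it would not affect the linear span of the features. In this paper, we show that with the maximum there is a threshold: *the patterns inside one shapelet must together be about as long as the whole series.*

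Our main theorem gives polynomial margins when $k(\ell-1)\ge L-1$ and superpolynomially small margins when $k(\ell+1)<L$. The negative part holds for every bounded class of base classifiers that is defined by arithmetic, comparisons and exponentials and has fewer than $L$ parameters. No smoothness of the class and no bound on the parameters is needed.

Further, classical shapelets and shallow shapelet trees can fail exactly, with edge zero on a noise-free problem. In contrast, kernelized shapelets with about $3L/\ell$ patterns are universal even if the bandwidth is never tuned.

### 1.1 Related work

Ye and Keogh (2009) introduced shapelets as tests in decision trees. Linear combinations of such features are used by Hills et al. (2014) and Grabocka et al. (2014), and in multiple-instance learning by Chen et al. (2006). The theory of these classes has focused on generalization and optimization (Sabato and Tishby, 2012; Suehiro et al., 2017, 2020). We know of no earlier result on the number of patterns that a shapelet needs.

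For pooling networks, Wagstaff et al. (2021) and Syed et al. (2026) bound the number of pooled features needed by a nonlinear decoder. In our problem that number is unlimited and the decoder is linear.

The expressive power of boosting is studied by Breiman (2004) for trees, and through the $\gamma$-VC dimension by Alon et al. (2020) and da Cunha et al. (2026). The latter line gives polynomial upper bounds on margins. O-minimality has been used for sample complexity and approximation guarantees (Kratsios et al., 2026; Kinn and Petersen, 2026).

The closest technique is that of Siegel and Xu (2021), who use Taylor expansion to bound the widths of dictionaries smoothly parametrized by a compact manifold. Shapelets have kinks and a noncompact parameter set. We remove both hypotheses by measuring widths in a weak norm and using Yomdin–Gromov charts, in the spirit of Pila and Wilkie (2006).

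Our construction of ensembles uses the inclusion–exclusion idea behind Choquet's theorem on random sets (Matheron, 1975). Our exact counterexample combines Laplace transforms of cones (see Barvinok, 2002) with a counting argument of Lipshitz (1988).

## 2 Preliminaries

Fix integers $\ell,Q\ge2$ and a constant $\eta\in(0,1]$. An instance $x$ has $Q$ patterns $x^{(1)},\dots,x^{(Q)}\in[0,1]^\ell$. We treat two instance spaces $\mathcal X\subset\mathbb R^n$, each with an associated integer $r$.

* **Time series.** Here $x\in[0,1]^L$ with $L=Q+\ell-1$, any two entries differ by at least $\eta$, and $x^{(j)}=(x_j,\dots,x_{j+\ell-1})$. We put $n=L$ and $r=\lceil (L-1)/(\ell-1)\rceil$.
* **Free sequences.** Here the patterns are arbitrary, subject to $\|x^{(j)}-x^{(j')}\|\ge\eta$ for $j\ne j'$. We put $n=Q\ell$ and $r=Q$.

We take $\eta$ small enough that $\mathcal X$ has interior points. As $\eta\to0$, these spaces exhaust $[0,1]^n$ up to a null set. In both spaces, the patterns of one instance are at least $\eta$ apart.

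A local feature sees only the set of patterns. We therefore compare instances by the Hausdorff distance $d_H(x,x')$ between their pattern sets. A finite sample $S=((x_i,y_i))_i$ with labels $\pm1$ is *$\delta$-separated* if $d_H(x_i,x_{i'})\ge\delta$ whenever $y_i\ne y_{i'}$.

We call an open cube $B\subset\mathcal X$ *small* if its diameter is less than $\eta/2$. For $x,x'$ in a small cube, the pattern of $x'$ nearest to $x^{(j)}$ is $x'^{(j)}$. Hence
$$
d_H(x,x')\ge\|x-x'\|_\infty\qquad(x,x'\in B).\tag{1}
$$

Let $K_\sigma(z,z')=\exp(-\sigma\|z-z'\|^2)$. Our classes of base classifiers are
$$
H_{k,\sigma}=\Big\{h_u\ \Big|\ u=\sum_{a=1}^k\alpha_aK_\sigma(z_a,\cdot),\ z_a\in\mathbb R^\ell,\ \sum_{a,b}\alpha_a\alpha_bK_\sigma(z_a,z_b)\le1\Big\}
$$
and $H_k=\bigcup_{\sigma\ge0}H_{k,\sigma}$. The constraint says that $u$ has Hilbert norm at most $1$, so $|h_u|\le1$. The value $\sigma=0$ supplies a bias term.

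We write $\mathrm{conv}(H)$ for the set of finite convex combinations of members of $H$, and $\mathrm{conv}(\pm H)$ when signs are allowed. The margin guaranteed on $\delta$-separated samples is
$$
\rho_k(\delta)=\inf_{S\ \delta\text{-separated}}\ \sup_{g\in\mathrm{conv}(H_k)}\ \min_i y_ig(x_i).
$$
Let $k^*$ be the least $k$ for which there is an $N$ with $\rho_k(\delta)\ge\delta^N$ for all small $\delta$.

Constants $c,C$ and implied constants never depend on $\delta$, on the scale $\varepsilon$ used below, or on the sample.

## 3 Margin bounds of the hypothesis classes

In this section, we locate $k^*$. We use basic facts on o-minimal structures over the real field (van den Dries, 1998). The structure generated by real constants, arithmetic, order and $\exp$ is o-minimal (Wilkie, 1996), and it suffices for all our applications.

**Definition 1.** A class $H=\{h_\theta\mid\theta\in\Theta\}$ of functions from an open cube $B\subset\mathbb R^n$ to $[-1,1]$ is *tame with $p$ parameters* if $(\theta,x)\mapsto h_\theta(x)$ is definable in an o-minimal structure and $\dim\Theta\le p$.

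**Definition 2.** A *basic cell* in $\mathbb R^d$ is a product of $d$ factors, each equal to $(0,1)$ or $\{0\}$. An *$M$-chart* is a definable $C^M$ map from a basic cell to $\mathbb R^d$ with two properties. Its derivatives up to order $M$ are bounded. Its $i$th coordinate depends only on the first $i$ variables and is strictly increasing in the $i$th.

Charts are injective. We use the following cellular form of the Yomdin–Gromov lemma.

**Lemma 1** (Binyamini and Novikov, 2021)**.** *Let $A\subseteq(0,1)^d$ be definable, let $F:A\to\mathbb R^q$ be bounded and definable, and let $M\ge1$. Then $A$ is the union of the images of finitely many $M$-charts $\phi$ for which $F\circ\phi$ is $C^M$ with bounded derivatives up to order $M$.*

A standard way to bound a margin from above is to label $m\asymp\delta^{-n}$ separated instances at random and apply a Rademacher bound. This gives $\rho_k(\delta)=\tilde O(\delta^{n/2})$ for every $k$, which does not reveal any threshold. We will instead label small cubes at random and average the base classifiers over each cube.

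### 3.1 Main theorem

**Theorem 1.** *The following hold in both instance spaces.*

*(i) If $k(\ell+1)<n$, then for every $N$ we have $\rho_k(\delta)\le\delta^N$ for all sufficiently small $\delta$. This remains true with $\mathrm{conv}(\pm H_k)$ in place of $\mathrm{conv}(H_k)$.*

*(ii) If $k\ge r$, then $\rho_k(\delta)\ge c\,\delta^{r\ell}$ for some $c>0$ and all sufficiently small $\delta$.*

*In particular, for time series,*
$$
\Big\lceil\frac{L}{\ell+1}\Big\rceil\le k^*\le\Big\lceil\frac{L-1}{\ell-1}\Big\rceil .
$$
*For free sequences, $\lceil Q\ell/(\ell+1)\rceil\le k^*\le Q$, so $k^*=Q$ whenever $Q\le\ell$.*

The two bounds for time series differ by at most one when $2L\le\ell(\ell+1)$. If $\ell=\lfloor\beta L\rfloor$ with $\beta\in(0,1)$ and $1/\beta$ not an integer, they give $k^*=\lceil1/\beta\rceil$ for large $L$.

For example, Suehiro et al. (2017) use $\ell=15,30,45,60$ on the Gun-Point data, where $L=150$. For these lengths $k^*$ is $10$ or $11$, $5$ or $6$, exactly $4$, and exactly $3$, respectively.

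### 3.2 Proof sketch

Complete proofs of Lemmas 2–5 and Theorem 2 appear in the supplemental material. We begin with part (i). Since we integrate over charts, they must not overlap.

**Lemma 2.** *For every $M\ge1$, every definable $A\subseteq(0,1)^d$ is the disjoint union of the images of finitely many $M$-charts.*

We apply this to the subgraph of $(\theta,x)\mapsto h_\theta(x)$, listing the parameter coordinates first. The integral $\int fh_\theta$ then becomes a finite sum of smooth functions of at most $p$ variables, and Taylor expansion gives our key estimate. Here $\|f\|_{C^M}$ is the largest supremum norm of a partial derivative of order at most $M$.

**Lemma 3.** *Let $H$ be tame on $B$ with $p$ parameters, and let $M\ge1$. For every $\varepsilon\in(0,1)$ there is a space $V$ of linear functionals on $C_c^\infty(B)$, with $\dim V\le C\varepsilon^{-p}$, that has the following property. For each $g\in\mathrm{conv}(\pm H)$, some $\lambda\in V$ satisfies*
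$$
\Big|\int fg\,dx-\lambda(f)\Big|\le C\varepsilon^M\|f\|_{C^M}\quad\text{for all } f\in C_c^\infty(B).
$$

Place in $B$ a grid of $m\asymp\delta^{-n}$ cubes of side $\delta$, with gaps $\delta$ between them. Fix a probability density $\psi\in C_c^\infty((0,1)^n)$, and let $\psi_i$ be its rescaled copy on the $i$th cube. For $\mathbf y\in\{\pm1\}^m$, the distribution $D_{\mathbf y}$ draws $i$ uniformly, draws $x$ from $\psi_i$, and assigns the label $y_i$.

If $p<n$, we can take $\varepsilon$ much smaller than $\delta$ while keeping $\dim V$ much smaller than $m$. This yields the general theorem.

**Theorem 2.** *Let $H$ be tame on $B\subset\mathbb R^n$ with $p<n$ parameters, and let $N\ge1$ be an integer. As $\delta\to0$, a fraction $1-o(1)$ of all labelings $\mathbf y$ satisfy*
$$
\mathbb E_{(x,y)\sim D_{\mathbf y}}\Big(1-\frac{yg(x)}{\rho}\Big)_+\ \ge\ 1-2\delta^{1/8}
\quad\text{for all } g\in\mathrm{conv}(\pm H)\text{ and }\rho\ge\delta^N .
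$$

Thus no ensemble of polynomial total weight has hinge loss appreciably below that of the zero function.

For part (ii), we choose $r$ patterns that identify an instance. Put $j_a=a$ for free sequences and $j_a=\min\{1+(a-1)(\ell-1),Q\}$ for time series. In both cases $1=j_1<\dots<j_r=Q$. We call $\pi(x)=(x^{(j_1)},\dots,x^{(j_r)})$ the *signature* of $x$.

**Lemma 4.** *Let $x,x'\in\mathcal X$ and $0\le\varepsilon<\eta/2$. Suppose that $\|x'^{(j_a)}-x^{(i_a)}\|\le\varepsilon$ for all $a\in[r]$ and some indices $i_a$. Then $d_H(x,x')\le\sqrt\ell\,\varepsilon$. For time series, moreover, $i_a=j_a$ for all $a$ and $\|x-x'\|_\infty\le\varepsilon$.*

A shapelet made of narrow Gaussians detects whether *some* pattern from its list occurs. By inclusion–exclusion, an ensemble can detect whether *all* patterns of a signature occur. An averaging argument then removes the negative weights.

**Lemma 5.** *For small $\delta$ there is $\sigma\asymp\delta^{-2}$ such that every $\delta$-separated sample is separated with margin $c\,\delta^{r\ell}$ by a member of $\mathrm{conv}(H_{r,\sigma}\cup\{-1\})$.*

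**Proof of Theorem 1.** Part (ii) follows from Lemma 5, because $-1\in H_{r,0}$.

For part (i), fix a small cube $B$, and let $H\subset H_k$ consist of the features of shapelets of norm exactly one. Then $H_k\subseteq\mathrm{conv}(\pm H)$. The parameters $(\sigma,z_1,\dots,z_k,\alpha)$ of $H$ form a definable subset of $\mathbb R^{k(\ell+1)+1}$. This set has empty interior, since scaling $\alpha$ changes the norm. So $H$ is tame with $k(\ell+1)<n$ parameters.

By Theorem 2, for small $\delta$ there is a $D_{\mathbf y}$ under which every $g\in\mathrm{conv}(\pm H)$ has hinge loss at least $1/2$ at margin $\delta^N$. A tame class has finite pseudo-dimension (van den Dries, 1998, Chapter 5). Hence the Rademacher complexity of $\mathrm{conv}(\pm H)$ tends to zero with the sample size. By symmetrization and contraction, some finite sample from $D_{\mathbf y}$ gives every such $g$ empirical hinge loss at least $1/4$. No $g$ has margin $\delta^N$ on this sample, which is $\delta$-separated by (1). ∎

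## 4 Other local features

Theorem 2 uses only the number of parameters. After the features are scaled into $[-1,1]$, it therefore covers shapelets with normalized windows, dynamic time warping or a soft minimum. It also covers the features of ROCKET (Dempster et al., 2019) whenever $L\ge13$. Each of these has at most eleven weights and a bias, and the finitely many choices of dilation and padding add no dimension.

The condition $p<n$ cannot be weakened, since halfspaces have $n$ parameters and achieve polynomial margins (Barron, 1993). Nor does $p<n$ force an edge of exactly zero. Halfspaces in $\mathbb R^3$ with normals $(1,t,e^t)$ have two parameters, but no nonzero compactly supported measure annihilates them all (Lin and Pinkus, 1993).

For classical shapelets, however, the edge can be exactly zero. For $w\in\mathbb R^{\ell+2}$, put
$$
a_j(x)=\big(1,\,x^{(j)},\,\|x^{(j)}\|^2\big),\qquad q_w(x)=\min_j\langle w,a_j(x)\rangle .
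$$
The choice $w=(\|z\|^2,-2z,1)$ gives the squared shapelet distance. Every member of $H_1$, and every feature of the linear kernel, is a function of a single $q_w$.

**Theorem 3.** *Let $B$ be a small cube. If $k(\ell+1)<n$, there is a nonzero $f\in C_c^\infty(B)$ such that*
$$
\int f(x)\,G\big(q_{w_1}(x),\dots,q_{w_k}(x)\big)\,dx=0
$$
*for all $w_1,\dots,w_k$ and all bounded Borel functions $G$. If $k\ge r$, there is no such $f$.*

The proof appears in the supplemental material. To interpret the result, draw $x$ with density $|f|/\|f\|_1$ and label it by $\operatorname{sign}f(x)$. The classes are balanced and the Bayes error is zero. Yet the label is *independent of any $k$ shapelet distances*, for every choice of shapelets.

In particular, every shapelet tree of depth at most $k$ has error exactly $1/2$. For time series with $\ell\le L-2$, the case $k=1$ says that every shapelet has information gain zero.

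## 5 A fixed kernel

Lemma 5 tunes the bandwidth to $\delta$. If signed weights are allowed and no rate is required, tuning can be avoided by roughly tripling $k$.

**Theorem 4.** *For time series and every fixed $\sigma>0$, the linear span of $H_{3r+1,\sigma}$ is dense in $C(\mathcal X)$.*

By Theorem 3, the span of $H_1$ is not dense when $\ell\le L-2$, even though it uses all bandwidths. The proof of Theorem 4, given in the supplemental material, spends $2r+1$ patterns on smoothing the maximum. It then differentiates with respect to the coefficients of the other $r$.

## 6 Conclusion

We showed that adding shapelets to an ensemble cannot make up for having too few patterns inside each shapelet. About $L/\ell$ patterns are necessary and sufficient for polynomial margins on time series, and exactly $Q$ on free sequences with $Q\le\ell$.

The exact value of $k^*$ remains open when our two bounds differ. For Gaussian shapelets with $2\le k<n/(\ell+1)$, we have not determined in general whether the edge can be exactly zero. Our negative results for ensembles are worst-case statements about margins, edges and hinge loss, with constants that are not explicit. They do not bound the classification error of ensembles with unrestricted weights.

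## 7 Supplemental material

### 7.1 Proof of Lemma 2

We use induction on $d$, the case $d=0$ being trivial. By cell decomposition, we may assume that $A$ is a graph $\{(v,a(v))\}$ or a band $\{(v,t)\mid a(v)<t<b(v)\}$ over a definable set $A'\subseteq(0,1)^{d-1}$. In the first case put $b=a$.

Apply Lemma 1 to $(a,b)$ to get charts $\phi_1,\phi_2,\dots$ covering $A'$. The set
$$
A_i=\phi_i^{-1}\Big(A'\setminus\bigcup_{i'<i}\operatorname{im}\phi_{i'}\Big)
$$
is a definable subset of a basic cell. Ignoring the zero coordinates of that cell, the induction hypothesis partitions $A_i$ into images of $M$-charts $\chi$. The compositions $\phi=\phi_i\circ\chi$ are $M$-charts whose images partition $A'$. By the chain rule, $a\circ\phi$ and $b\circ\phi$ are $C^M$ with bounded derivatives.

For a graph, extend each $\phi$ to $(s,0)\mapsto(\phi(s),a(\phi(s)))$. For a band, extend it to
$$
(s,t)\mapsto\big(\phi(s),\,(1-t)a(\phi(s))+t\,b(\phi(s))\big).
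$$
These are $M$-charts whose images partition $A$. ∎

### 7.2 Proof of Lemma 3

By linearity it suffices to treat $g=h_\theta$. After an affine change of $x$ and a semialgebraic change of $\theta$, we may assume that $B=(0,1)^n$ and that $\Theta$ lies in an open unit cube. Let
$$
A=\{(\theta,x,v)\in\Theta\times B\times\mathbb R\mid 0<v<(2+h_\theta(x))/4\},
$$
and let $A_\theta\subset\mathbb R^{n+1}$ be its fiber over $\theta$. Then
$$
\int fh_\theta\,dx=4\int_{A_\theta}f(x)\,dx\,dv-2\int f\,dx.\tag{2}
$$

Partition $A$ into images of $(M+1)$-charts by Lemma 2. Each chart has the form $\phi(s,t)=(\theta_\phi(s),\xi(s,t))$, where $s$ ranges over a basic cell $C_\phi$ and $t$ over a basic cell in $\mathbb R^{n+1}$. The map $\theta_\phi$ is a definable injection into $\Theta$, so $\dim C_\phi\le p$.

If the cell of $t$ has a factor $\{0\}$, the chart meets each $A_\theta$ in a null set, and we discard it. For the other charts, $t\mapsto\xi(s,t)$ is injective and $C^1$, with Jacobian $J(s,t)=\prod_i\partial\xi_i/\partial t_i\ge0$. Define
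$$
\Lambda_\phi(s)f=\int_{(0,1)^{n+1}}f\big(\xi_1(s,t),\dots,\xi_n(s,t)\big)\,J(s,t)\,dt .
$$
Disjointness and change of variables give, for every $\theta\in\Theta$,
$$
\int_{A_\theta}f(x)\,dx\,dv=\sum_{\phi:\ \theta\in\operatorname{im}\theta_\phi}\Lambda_\phi\big(\theta_\phi^{-1}(\theta)\big)f.\tag{3}
$$

The derivatives of $\xi$ and $J$ up to order $M$ are bounded. We may therefore differentiate under the integral and obtain
$$
|\partial_s^\beta\Lambda_\phi(s)f|\le C\|f\|_{C^M}\qquad(|\beta|\le M).
$$
Divide each $C_\phi$ into at most $\lceil1/\varepsilon\rceil^p$ cubes of side at most $\varepsilon$. Let $V$ be spanned by $f\mapsto\int f$ and by the functionals $\partial_s^\beta\Lambda_\phi(s_0)$, where $|\beta|<M$ and $s_0$ is the center of one of these cubes. Then $\dim V\le C\varepsilon^{-p}$.

In each term of (3), replace $\Lambda_\phi$ by its Taylor polynomial of degree $M-1$ at the nearest center. The resulting functional lies in $V$, and the error is at most $C\varepsilon^M\|f\|_{C^M}$. Together with (2), this proves the lemma. ∎

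### 7.3 Proof of Theorem 2

Apply Lemma 3 with $\varepsilon=\delta^{1+1/(2n)}$ and $M=2n(n+N+1)$. Put $V'=\{(\lambda(\psi_i))_{i}\mid\lambda\in V\}\subseteq\mathbb R^m$ and $d=\dim V'$. Since $p\le n-1$,
$$
d+1\le C\delta^{-n+1/2}\le C'\delta^{1/2}m .
$$
For $g\in\mathrm{conv}(\pm H)$, let $\bar g_i=\int g\psi_i$. We have $\|\psi_i\|_{C^M}\le C\delta^{-n-M}$, so some $v\in V'$ satisfies
$$
\max_i|\bar g_i-v_i|\le C\delta^{M/(2n)-n}=C\delta^{N+1}.\tag{4}
$$

Put $\operatorname{sign}(0)=1$. By Sauer's lemma, there are at most $(m+1)^{d+1}$ vectors $(\operatorname{sign}(v_i-b))_i$ with $v\in V'$ and $b\in\mathbb R$. Let $\mathbf y$ be uniformly random. By Hoeffding's inequality and a union bound,
$$
\frac1m\sum_iy_i\operatorname{sign}(v_i-b)\le\delta^{1/8}\quad\text{for all }v\in V',\ b\in\mathbb R,\tag{5}
$$
except with probability at most $(m+1)^{d+1}\exp(-\delta^{1/4}m/2)=o(1)$.

Fix $\mathbf y$ satisfying (5). Let $T(t)=\frac12\int_{-1}^1\operatorname{sign}(t-b)\,db$, which is $t$ clipped to $[-1,1]$. This function is $1$-Lipschitz and satisfies $(1-yt)_+\ge1-yT(t)$ for $y=\pm1$. For $\rho\ge\delta^N$, Jensen's inequality and (4) give
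$$
\mathbb E\Big(1-\frac{yg(x)}\rho\Big)_+\ge\frac1m\sum_i\Big(1-\frac{y_i\bar g_i}{\rho}\Big)_+\ge1-\frac1m\sum_iy_iT(v_i/\rho)-C\delta .
$$
Since $v/\rho\in V'$, averaging (5) over $b\in[-1,1]$ bounds the last average by $\delta^{1/8}$. Finally, $C\delta\le\delta^{1/8}$ for small $\delta$. ∎

### 7.4 Proof of Lemma 4

For free sequences, the indices $i_a$ are distinct, because the patterns of $x'$ are more than $2\varepsilon$ apart. They therefore exhaust $[Q]$, and $d_H(x,x')\le\varepsilon$.

For time series, we have $j_{a+1}-j_a\le\ell-1$. So the entry $x'_{j_{a+1}}$ belongs to both windows $x'^{(j_a)}$ and $x'^{(j_{a+1})}$. It is thus within $\varepsilon$ of both $x_{i_a+j_{a+1}-j_a}$ and $x_{i_{a+1}}$. Distinct entries of $x$ are more than $2\varepsilon$ apart, so these two indices coincide. Hence $i_a-j_a$ does not depend on $a$.

This common value equals both $i_1-1\ge0$ and $i_r-Q\le0$, so it is zero. The windows of the signature cover the series. Therefore $\|x-x'\|_\infty\le\varepsilon$, which implies $d_H(x,x')\le\sqrt\ell\,\varepsilon$. ∎

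### 7.5 Proof of Lemma 5

Let $\tau=\delta/(3\sqrt\ell)$, with $\delta$ so small that $\tau<\eta/8$. Put $\sigma=\gamma^2/\tau^2$ for a constant $\gamma$ chosen below. Define the truncated kernel
$$
\tilde K(z,v)=K_\sigma(z,v)\,\mathbf 1[\|z-v\|\le\eta/4].
$$
Let $W=[-1,2]^\ell$. For $Z=(z_1,\dots,z_r)\in W^r$ and nonempty $I\subseteq[r]$, put
$$
\tilde h_{Z,I}(x)=\max_j\sum_{a\in I}\tilde K(z_a,x^{(j)}).
$$
Define $h_{Z,I}$ in the same way with $K_\sigma$. Then $h_{Z,I}/r\in H_{r,\sigma}$ and
$$
|h_{Z,I}-\tilde h_{Z,I}|\le r\,e^{-\sigma\eta^2/16}=o(\delta^{r\ell}).\tag{6}
$$

*A signed ensemble.* Write $\|Z\|_*=\max_a\|z_a\|$. Suppose that $\|Z-\pi(x_{i'})\|_*\le\tau$ and that each $z_a$ is within $\tau$ of a pattern of $x_i$. Lemma 4 gives $d_H(x_i,x_{i'})\le2\sqrt\ell\,\tau<\delta$, and hence
$$
y_i=y_{i'}.\tag{7}
$$
In particular, we may define $F(Z)=y_i$ if $\|Z-\pi(x_i)\|_*\le\tau$ for some $i$, and $F(Z)=0$ otherwise.

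When $F(Z)\ne0$, the points $z_a$ are more than $\eta/2$ apart. The functions $\tilde K(z_a,\cdot)$ then have disjoint supports, so $\tilde h_{Z,I}=\max_{a\in I}\tilde h_{Z,\{a\}}$. The identity $\sum_I(-1)^{|I|+1}\max_{a\in I}t_a=\min_at_a$ gives
$$
G(x):=\sum_I(-1)^{|I|+1}\int_{W^r}F(Z)\,\tilde h_{Z,I}(x)\,dZ=\int_{W^r}F(Z)\min_a\tilde h_{Z,\{a\}}(x)\,dZ .
$$

*Its margin.* Fix $i$ and let $\Delta(Z)=\max_a\min_j\|z_a-x_i^{(j)}\|$. At $x=x_i$, the minimum in the last integral equals $e^{-\sigma\Delta^2}\mathbf 1[\Delta\le\eta/4]$.

Where $\Delta\le\tau$, we have $y_iF(Z)\ge0$ by (7). On the ball $\|Z-\pi(x_i)\|_*\le\tau$, we have $y_iF(Z)=1$ and $\Delta\le\|Z-\pi(x_i)\|_*$. For every $Z$, the value $\Delta$ is the $\|\cdot\|_*$-distance from $Z$ to one of the $Q^r$ tuples of patterns of $x_i$. Rescaling by $\sqrt\sigma$, we get
$$
y_iG(x_i)\ge\sigma^{-r\ell/2}\Big(\int_{\|Y\|_*\le\gamma}e^{-\|Y\|_*^2}dY-Q^r\int_{\|Y\|_*>\gamma}e^{-\|Y\|_*^2}dY\Big).
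$$
For a large constant $\gamma$, this is at least $c\,\delta^{r\ell}$.

*Removing the negative weights.* Let $z$ be uniform on $W$. The law of the vector $(\tilde K(z,x^{(j)}))_{j\in[Q]}$ does not depend on $x\in\mathcal X$. Indeed, the balls of radius $\eta/4$ around the patterns are disjoint and lie in $W$. Consequently
$$
b=\sum_I\int_{W^r}\tilde h_{Z,I}(x)\,dZ
$$
does not depend on $x$, and $0\le b\le r2^r3^{r\ell}$. We can therefore write
$$
G=\sum_I\int_{W^r}\big(1+(-1)^{|I|+1}F(Z)\big)\,\tilde h_{Z,I}\,dZ+b\cdot(-1),
$$
where all the weights are nonnegative.

Replace $\tilde h_{Z,I}$ by $h_{Z,I}$. By (6), this changes $G$ by $o(\delta^{r\ell})$. The result is a nonnegative mixture of members of $H_{r,\sigma}\cup\{-1\}$ with total weight $O(1)$. Dividing by that weight leaves a margin of order $\delta^{r\ell}$.

Finally, the mean of a bounded random vector in a finite-dimensional space lies in the convex hull of its range. So a finite convex combination takes the same values on the sample. ∎

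### 7.6 Proof of Theorem 3

Suppose that $p=k(\ell+1)<n$. Let $\chi_w(x)=\mathbf 1[q_w(x)>0]$. For a closed orthant $O\subset\mathbb R^{\ell+2}$ and $s\in\operatorname{int}O$, put
$$
R_O(s,x)=\int_O\chi_w(x)\,e^{-\langle s,w\rangle}dw .
$$

*Step 1: $R_O$ is rational on a subcube.* Up to a null set, the integral is over the pointed polyhedral cone
$$
C_O(x)=\{w\in O\mid\langle w,a_j(x)\rangle\ge0\text{ for all }j\}.
$$
Each extreme ray is cut out by $\ell+1$ linearly independent constraints. It is therefore spanned by a member of a fixed finite list of signed cofactor vectors $g_i(x)$, which are polynomial in $x$.

A pointed cone can be triangulated using only its extreme rays. So for each $x$ there is a family $\mathcal T_O$ of index sets $T$ such that each $(g_i(x))_{i\in T}$ is a basis, and the cones generated by these bases lie in $C_O(x)$, have disjoint interiors, and cover its interior. The family is empty if that interior is empty.

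There are finitely many possible choices of $(\mathcal T_O)_O$, and each is valid on a semialgebraic set of $x$. Hence one choice is valid throughout an open cube $B'\subseteq B$. There,
$$
R_O(s,x)=\sum_{T\in\mathcal T_O}\frac{|\det(g_i(x))_{i\in T}|}{\prod_{i\in T}\langle s,g_i(x)\rangle}.
$$
The determinants have constant signs on $B'$, and the denominators are positive. Thus $R_O$ is rational in $(s,x)$ and homogeneous in $s$.

*Step 2: a common differential equation.* Consider the finitely many products $R=\prod_{a=1}^kR_{O_a}(s_a,x)$. By homogeneity, we may fix the first coordinate of each $s_a$ to be $\pm1$. This leaves $p$ variables, which we call $s$. Write $R=P_R/E_R$, where the polynomials $P_R$ and $E_R$ have degree at most $e$ in $s$.

For $|\beta|\le N$, the function $E_R^{N+1}\partial_x^\beta R$ is a polynomial of degree at most $e(N+1)$ in $s$. So the $\binom{N+n}{n}$ tuples $(E_R^{N+1}\partial_x^\beta R)_R$ lie in a vector space of dimension $O(N^p)$ over the field $\mathbb R(x)$. Since $p<n$, they are linearly dependent for large $N$.

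Clearing denominators gives a nonzero operator $\mathcal D=\sum_\beta c_\beta(x)\partial_x^\beta$ with polynomial coefficients that annihilates every $R$. Choose $\varphi\in C_c^\infty(B')$ such that $f=\mathcal D^*\varphi\ne0$, where $\mathcal D^*$ is the formal adjoint. Integration by parts gives $\int fR\,dx=0$ for all $s_a\in\operatorname{int}O_a$.

*Step 3: inverting the transform.* The function
$$
\Gamma(w_1,\dots,w_k)=\int f(x)\prod_a\chi_{w_a}(x)\,dx
$$
is bounded. By Fubini's theorem, its Laplace transform on every orthant vanishes. Hence $\Gamma=0$ almost everywhere.

The vectors $a_j(x)$ are bounded and have first coordinate $1$. So there is a nonempty open cone of vectors $v$ with $\langle v,a_j(x)\rangle<0$ for all $j$ and $x$. As $v\to0$ in this cone, $\chi_{w+v}\to\chi_w$ pointwise. Every point $(w_1,\dots,w_k)$ can be approached in this way by zeros of $\Gamma$. By dominated convergence, $\Gamma=0$ everywhere.

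Now $\mathbf 1[q_w>t]=\chi_{w-t\mathbf e_1}$. Hence the image of the signed measure $f\,dx$ under $(q_{w_1},\dots,q_{w_k})$ vanishes on all sets $\prod_a(t_a,\infty)$. It is therefore zero, which is the first claim.

For the second claim, let $k\ge r$ and $f(x')\ne0$. Consider the set of $x\in B$ such that each pattern of $\pi(x')$ is at distance less than $\varepsilon$ from a pattern of $x$. Its indicator is a function of $r$ features $q_w$. It is an open neighborhood of $x'$, and by Lemma 4 and (1) it shrinks to $x'$ as $\varepsilon\to0$. For small $\varepsilon$, the integral of $f$ over this set is not zero. ∎

### 7.7 Proof of Theorem 4

We first record a fact about Gaussian measures of polyhedra. Let $\zeta$ be a standard Gaussian vector. Let $b_1,\dots,b_q$ be vectors such that any $s+1$ or fewer are linearly independent, and put
$$
\Pi(c)=\Pr[\langle b_i,\zeta\rangle\le c_i\text{ for all }i].
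$$
Then $\Pi$ is $C^s$. Its derivatives up to order $s$ are bounded uniformly in $c$ and over compact sets of such families $(b_i)$.

For $s=0$, this holds because each $b_i$ is nonzero. For $s\ge1$, condition on $\langle b_i,\zeta\rangle$. Then $\partial_i\Pi(c)$ is the density of $\langle b_i,\zeta\rangle$ at $c_i$ times the conditional probability of the other inequalities. That probability is a function of the same type on $b_i^\perp$. Its offsets are linear in $c$, and any $s$ or fewer of its normals are independent. The fact follows by induction.

Iterating this formula also computes a mixed derivative in at most $s$ distinct indices. It is the joint density of the corresponding linear forms times the conditional probability of the remaining inequalities.

Now let $\mu$ be a finite signed measure on $\mathcal X$ that annihilates $H_{3r+1,\sigma}$. By the Hahn–Banach and Riesz theorems, it suffices to show that $\mu=0$. By positive homogeneity, $\int h_u\,d\mu=0$ for every $u$ with at most $3r+1$ patterns, whatever its norm.

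*Smoothing.* Consider the space
$$
E=\operatorname{span}\{K_\sigma(a\mathbf e_1,\cdot)\mid a=0,\dots,2r\}=\{v\mapsto e^{-\sigma\|v\|^2}P(e^{2\sigma v_1})\mid\deg P\le2r\}.
$$
Let $\zeta$ be a standard Gaussian element of $E$ for some inner product. For $t\in\mathbb R^Q$, put
$$
\Psi_x(t)=\mathbb E\max_j\big(\zeta(x^{(j)})+t_j\big).
$$
The first coordinates $x_j$ of the windows are distinct. By the Vandermonde determinant, any $2r+1$ or fewer of the evaluations $\zeta\mapsto\zeta(x^{(j)})$ are linearly independent. In particular, ties have probability zero, and
$$
\partial_j\Psi_x(t)=\Pr\big[\zeta(x^{(i)})-\zeta(x^{(j)})\le t_j-t_i\text{ for all }i\ne j\big].
$$
By the fact above, $\Psi_x$ is $C^r$. Its derivatives of orders $1$ to $r$ are bounded uniformly over $t$ and over the compact set $\mathcal X$.

For $\mathbf i\in[Q]^r$, put $\kappa_{\mathbf i}(x)=\partial_{i_1}\cdots\partial_{i_r}\Psi_x(0)$. This is a bounded Borel function of $x$. Let $\mathbf j=(j_1,\dots,j_r)$ be the indices of the signature.

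We claim that $\kappa_{\mathbf j}(x)\ne0$ for every $x$. Up to sign, it is a positive Gaussian density times the conditional probability that $x^{(j_1)}$ maximizes $\zeta$ among the windows, given $\zeta(x^{(j_1)})=\dots=\zeta(x^{(j_r)})$. The function
$$
v\mapsto-e^{-\sigma\|v\|^2}\prod_{a=1}^r\big(e^{2\sigma v_1}-e^{2\sigma x_{j_a}}\big)^2
$$
belongs to $E$, vanishes on the windows of the signature, and is negative on all other windows. So the event contains a nonempty open subset of the conditioning subspace, and its conditional probability is positive.

*Differentiating.* For any $z_1,\dots,z_r$ and $\alpha$, the shapelet $u=\zeta+\sum_a\alpha_aK_\sigma(z_a,\cdot)$ has at most $3r+1$ patterns. Average the identity $\int h_u\,d\mu=0$ over $\zeta$, and apply $\partial_{\alpha_1}\cdots\partial_{\alpha_r}$ at $\alpha=0$. The uniform bounds justify differentiating under the integral, and we get
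$$
\sum_{\mathbf i\in[Q]^r}\int\kappa_{\mathbf i}(x)\prod_{a=1}^rK_\sigma(z_a,x^{(i_a)})\,d\mu(x)=0 .
$$
Let $\nu_{\mathbf i}$ be the image of $\kappa_{\mathbf i}\mu$ under $x\mapsto(x^{(i_1)},\dots,x^{(i_r)})$. The last identity says that the convolution of $\sum_{\mathbf i}\nu_{\mathbf i}$ with a Gaussian on $\mathbb R^{r\ell}$ vanishes. Taking Fourier transforms gives $\sum_{\mathbf i}\nu_{\mathbf i}=0$.

Restrict this measure to the compact set $\pi(\mathcal X)$. By Lemma 4 with $\varepsilon=0$, only $\nu_{\mathbf j}$ contributes there, and $\pi$ is injective. Hence $\kappa_{\mathbf j}\mu=0$. Since $\kappa_{\mathbf j}$ never vanishes, $\mu=0$. ∎
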